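# Sharp Gain Conditions for the Robbins–Monro Algorithm in White Noise with a Given Marginal Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—The scalar Robbins–Monro algorithm is studied for noise that is uncorrelated, not necessarily independent, and has a prescribed marginal law with mean zero and finite variance. Under the Kulkarni–Horn assumptions on the function, the classical conditions $\sum a_n=\infty$ and $\sum a_n^2<\infty$ are shown to guarantee almost sure convergence for all such noise if and only if the law is bounded on at least one side. For every other law, including the Gaussian, there are such gains and a stationary ergodic white noise that passes the Kulkarni–Horn test on each fixed family of intervals, yet almost surely prevents convergence to the zero. For nonincreasing gains, the exact replacement for square summability is found for every law. A weaker condition is shown to be sufficient for strictly stationary noise, and necessary under a mild regularity assumption on the tails.**

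## I. INTRODUCTION

The Robbins–Monro algorithm [15] searches for a zero $x^*$ of a function $f$ on a real Hilbert space $\mathbb H$ through the recursion

$$x_{n+1}=x_n-a_n(f(x_n)+e_n) \tag{1}$$

where $e_n$ is the measurement noise. Throughout, the gains satisfy $a_n>0$, $a_n\to0$, and $\sum a_n=\infty$. Kulkarni and Horn [10] characterized the noise sequences for which (1) converges. Their condition is equivalent [18] to that of Kushner and Clark [12]. In it, and below, an interval is a finite set of consecutive integers.

*Definition 1 (Kulkarni–Horn Condition):* A sequence $e_n$ satisfies (KC′) if, for all $\alpha,\beta>0$ and every infinite family of disjoint intervals $I_k$,

$$\Big|\sum_{n\in I_k}a_ne_n\Big|<\alpha\sum_{n\in I_k}a_n+\beta \tag{2}$$

holds for all sufficiently large $k$.

*Theorem A ([10, Theorem 1c)]):* Let $f$ be bounded and continuous at $x^*$, with $f(x^*)=0$. Suppose that for each $\delta>0$ there is $h_\delta>0$ such that $\langle f(x),x-x^*\rangle\ge h_\delta|x-x^*|$ whenever $|x-x^*|\ge\delta$. Then, for any $x_1$, we have $x_n\to x^*$ iff $e_n$ satisfies (KC′).

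Kulkarni and Horn point out, referring to [11], that for certain random noise their condition can be verified using only Markov's inequality and the Borel–Cantelli lemma. The simplest argument of this kind runs as follows. If the $e_n$ are uncorrelated with mean zero and variance one, then for any fixed family of disjoint intervals

$$\sum_kP\Big(\Big|\sum_{n\in I_k}a_ne_n\Big|\ge\beta\Big)\le\beta^{-2}\sum_na_n^2. \tag{3}$$

So when $\sum a_n^2<\infty$, each family passes the test (2) almost surely. However, the null set depends on the family, and there are uncountably many families. For independent or martingale difference noise, a maximal inequality closes this gap; see [8] and [13] for recent results on such noise. This paper asks whether Theorem A can be strengthened so that testing one family at a time is enough for uncorrelated noise, and what must be required of the gains when it is not.

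The closest earlier results concern orthogonal series. By the Menshov–Rademacher theorem, $\sum a_n^2\log^2n<\infty$ makes $\sum a_ne_n$ converge almost surely, which implies (KC′). For series, the factor $\log^2n$ cannot be improved even for uniformly bounded systems, and Tandori showed that the condition is necessary for monotone coefficients (see [9]). Paszkiewicz [14] and Bednorz [1] treated arbitrary coefficients, and Gaposhkin [6] treated wide-sense stationary sequences. A divergent series can still satisfy (KC′), however, because of the term $\alpha\sum a_n$ in (2).

Two related effects are known for the strong law of large numbers. A one-sided bound can remove the logarithmic factor [5], [7], although it cannot be removed in general [3]. Also, Cuny [4, Theorem 4.5] showed that strict stationarity lowers the power of the logarithm in the rate.

We show that the correct multiplier for (1) is determined by the *lighter* of the two tails of the noise. For nonincreasing gains it ranges from a constant to $\log^2(1/a_n)$, and it is $(\log\log(1/a_n))^2$ for Gaussian marginals. For regular gains and tails, strict stationarity replaces the multiplier by its square root. The matching examples are exactly uncorrelated and have exactly the prescribed marginal law. To our knowledge, neither the dependence on the law nor the sharp stationary condition has been obtained before.

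## II. WHITE NOISE AND MAIN RESULT

It is helpful to think, as in [10], of an adversary who chooses the noise. Here the adversary must keep the noise uncorrelated. While the gain is near $2^{-j}$, a violation of (2) requires a sum of order $2^j$ within about $2^j$ steps. Flat pushes of this length can be afforded at a rate of about $4^{-j}$ per step. Their expected number is then of order $\sum a_n^2$, in agreement with (3).

A better strategy superposes $d$ pushes of lengths $2^j,2^{j-1},\dots,2^{j-d+1}$. They end at the same random instant, each carries a fraction $1/d$ of the load, and each is followed by an opposite push. The components occupy different octaves of the spectrum, so the rate can be multiplied by $d^2$. The price is a peak, of both signs, that is exponentially large in $d$. Thus the lighter tail limits $d$.

A nonstationary adversary can reuse the same octaves as the gain decreases. A stationary adversary must run all scales at all times, and so must divide the octaves among them. The following definitions make these ideas precise.

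*Definition 2 (White Noise):* Let $\mu$ be a law on $\mathbb R$ with mean zero and variance one. The class $\mathcal W(\mu)$ consists of the random sequences in which every $e_n$ has law $\mu$ and $Ee_me_n=0$ for $m\ne n$. The class $\mathcal S(\mu)$ consists of its strictly stationary members. A gain sequence is *safe* for a class if every member satisfies (KC′) almost surely.

Note that (KC′) defines an event. It is equivalent to requiring, for all rational $\alpha,\beta>0$, that (2) hold on every interval starting sufficiently late. By Theorem A, safe gains are exactly those giving almost sure convergence to $x^*$ throughout the class, for any $f$ covered by that theorem.

*Definition 3 (Depth):* Let $\xi$ have law $\mu$, and put

$$\tau(t)=\min\{E(\xi-t)^+,\ E(-\xi-t)^+\},\qquad t\ge0.$$

For $j\ge1$, the depth $d_j$ is the least $m\in\{1,2,4,8,\dots\}$ such that $\tau(4^m)\le m^22^{-j}$.

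We group the gains by size, setting

$$D_j=\{n:2^{-j-1}<a_n\le2^{-j}\},\qquad w_j=\sum_{n\in D_j}a_n^2,\qquad j\ge1.$$

For a sequence $r=(r_j)$ of positive integers, let

$$g_i(r)=\sup\{w_jr_j:\ j-r_j<i\le j\},\qquad \Lambda(r)=\sum_{i\in\mathbb Z}g_i(r)$$

where an empty supremum is zero.

The main result has three parts. Parts a) and b) treat a given gain sequence, and Part c) identifies the laws for which square summability is enough.

*Theorem 1:* Let $\mu$ have mean zero and variance one.

a) A nonincreasing gain sequence is safe for $\mathcal W(\mu)$ iff $\sum_jw_jd_j^2<\infty$.

b) A nonincreasing gain sequence is safe for $\mathcal S(\mu)$ if $\Lambda(d)<\infty$. The converse holds under the assumption

R) there is $\kappa<1$ such that $\tau(t^2)\le\kappa\tau(t)$ for all large $t$.

c) If the support of $\mu$ is bounded above or bounded below, then every gain sequence with $\sum a_n^2<\infty$, monotone or not, is safe for $\mathcal W(\mu)$. Otherwise, some nonincreasing gain sequence with $\sum a_n^2<\infty$ is not safe even for $\mathcal S(\mu)$.

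In each negative statement, the noise can be chosen to violate (KC′) with probability one. In b) and c), it can also be chosen ergodic.

We make a few remarks before the proof. One always has

$$\sum_jw_jd_j\le\Lambda(d)\le\sum_jw_jd_j^2.$$

If $w_jd_j$ is eventually comparable to a nonincreasing sequence, then $\Lambda(d)<\infty$ is equivalent to $\sum w_jd_j<\infty$. The table lists the series that must converge for some standard laws, normalized to variance one. All of these laws satisfy R), and the last column assumes the regularity of $w_jd_j$ just described.

| Law | Order of $d_j$ | $\mathcal W(\mu)$ | $\mathcal S(\mu)$ |
|---|---|---|---|
| Bounded on one side | $1$ | $\sum a_n^2$ | $\sum a_n^2$ |
| Gaussian or Laplace | $\log j$ | $\sum a_n^2(\log\log\frac1{a_n})^2$ | $\sum a_n^2\log\log\frac1{a_n}$ |
| Student, finite variance | $j$ | $\sum a_n^2\log^2\frac1{a_n}$ | $\sum a_n^2\log\frac1{a_n}$ |

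For example, take nonincreasing gains with $a_n=1/(\sqrt{n\log n}\,\log\log n)$ for large $n$. Then $w_j$ is of order $1/(j\log^2j)$, so $\sum a_n^2<\infty$. Nevertheless, Part b) gives a stationary ergodic sequence of uncorrelated $N(0,1)$ variables, not jointly Gaussian, that violates (KC′) almost surely. On a single event of probability one, $x_n\not\to x^*$ for every $f$ in Theorem A and every $x_1$. By (3), this noise passes the test on every fixed family of intervals. Hence "for every family" and "almost surely" cannot be interchanged in applying Theorem A.

When only the variance is known, the result takes the following form.

*Corollary 1:* Let $\mathbb H\neq\{0\}$ be separable and let $a_n$ be nonincreasing. Consider the centered $\mathbb H$-valued sequences with $E|e_n|^2\le1$ and $E\langle e_m,e_n\rangle=0$ for $m\ne n$. The gains are safe for this class iff $\sum a_n^2\log^2(1/a_n)<\infty$. They are safe for its strictly stationary members iff

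$$\sum_{i\ge1}\ \sup_{j\ge i}\,jw_j<\infty.$$

The first assertion is the expected counterpart of the Menshov–Rademacher and Tandori theorems. The second gives the exact benefit of stationarity.

## III. PROOF

We use five lemmas. The first two bound the noise on blocks, the third divides the octaves among the scales, and the last two construct the examples. The proofs of Lemmas 3 and 4 are in the Appendix.

We first record some properties of the depth. The function $\tau$ is continuous and nonincreasing, $\tau(0)>0$, and $\tau(t)\le1/(4t)$. Hence a power of two in $(j/2,j]$ satisfies the inequality in Definition 3. If $m$ satisfies it at $j$, then $2m$ satisfies it at $j+2$. Together with minimality, this gives

$$d_j\le j,\qquad d_{j+2}\le2d_j,\qquad d_j^22^{-j}<4\tau(2^{d_j})\ \text{ if } d_j\ge2. \tag{4}$$

Also, $4^jw_j\le|D_j|\le4^{j+1}w_j$.

Except in the positive half of Part c), the gains are nonincreasing, so each $D_j$ is an interval. Cut it from the left into *full blocks* of $2^j$ indices and at most one shorter block. The number of full blocks satisfies

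$$N_j\le2^{j+2}w_j. \tag{5}$$

For a block $B\subset D_j$ starting at $u+1$, put $S_k=e_{u+1}+\dots+e_{u+k}$ and

$$S_B^*=\max_{k\le2^j}|S_k|,\qquad X_i=\max_{1\le l\le2^{j-i}}|S_{l2^i}-S_{(l-1)2^i}|,\quad 0\le i\le j.$$

For white noise, bounding the squared maximum by the sum of squares gives $EX_i^2\le2^j$. The binary expansion of $k$ gives the Menshov–Rademacher chaining bound

$$|S_k|\le X_{i_0}+\dots+X_j\quad\text{if } k\le2^j \text{ is a multiple of } 2^{i_0}. \tag{6}$$

The first lemma says that only the full blocks matter.

*Lemma 1 (Reduction to Blocks):* Let $e\in\mathcal W(\mu)$. Suppose that for each $\epsilon=2^{-c}$, $c=1,2,\dots$, the sum of $P(S_B^*>3\epsilon|B|)$ over all full blocks is finite. Then (KC′) holds almost surely.

*Proof:* Let $Y_B$ be the maximum of $|\sum_{n\in I}a_ne_n|$ over intervals $I\subset B$. Summation by parts gives $Y_B\le2^{1-j}S_B^*$ for $B\subset D_j$. By the Borel–Cantelli lemma, $Y_B\to0$ almost surely along the full blocks.

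For the short block in $D_j$, (6) gives $EY_B\le2(j+1)2^{-j/2}$. Thus the sum of $Y_B$ over all short blocks is almost surely finite.

The gains in a full block add up to more than $1/2$, so an interval $I$ meets at most $2\sum_Ia_n+2$ full blocks. For $I$ starting late enough, it follows that

$$\Big|\sum_{n\in I}a_ne_n\Big|\le\Big(2\sum_{n\in I}a_n+2\Big)\sup_{B\text{ full}}Y_B+\sum_{B\text{ short}}Y_B$$

where only blocks meeting $I$ are included. The supremum and the last sum tend to zero as $\min I\to\infty$. □

The second lemma stops the chaining after about $2d_j$ levels. It is a quantitative form of the one-sided interpolation used by Etemadi [5].

*Lemma 2 (Truncated Chaining):* Let $e\in\mathcal W(\mu)$, let $B\subset D_j$ be full, and put $\epsilon=2^{-c}$ and $i_0=\max\{0,j-2d_j-c\}$. There is $Z\ge0$ with $EZ\le2^j\tau(4^{d_j})$ such that

$$S_B^*\le X_{i_0}+\dots+X_j+Z+\epsilon2^j.$$

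If $i_0=0$, one can take $Z=0$.

*Proof:* The case $i_0=0$ is (6). Otherwise let $t=4^{d_j}$, so that $t2^{i_0}=\epsilon2^j$. Choose $\sigma\in\{-1,1\}$ with $E(\sigma\xi-t)^+=\tau(t)$, and set $Z=\sum_{n\in B}(\sigma e_n-t)^+$.

Every $k\le2^j$ lies between consecutive multiples $p<q$ of $2^{i_0}$ in $[0,2^j]$. Since $\sigma e_n\le t+(\sigma e_n-t)^+$,

$$\sigma S_q-\epsilon2^j-Z\le\sigma S_k\le\sigma S_p+\epsilon2^j+Z.$$

Now apply (6) to $S_p$ and $S_q$. □

The third lemma shows that $\Lambda(d)=\infty$ leaves enough octaves for a stationary adversary.

*Lemma 3 (Sharing the Octaves):*

a) If $r_j'\le Cr_j$ for all $j$, where $C$ is a positive integer, then $\Lambda(r')\le C^2\Lambda(r)$.

b) If $\Lambda(d)=\infty$, there are pairwise disjoint sets of integers $A_j\subset(j-d_j,j]$ with $\sum_jw_j|A_j|^2=\infty$.

The fourth lemma places a given signal inside a white noise with marginal law $\mu$. Completing a Bessel system to an orthogonal one is a classical device of Schur and Menshov (see [9]). Our version combines the arcsine law [17] with a theorem of Strassen [16], so as to control the marginal law and retain stationarity.

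*Lemma 4 (Whitening):* Let $s_n$, $n\in\mathbb Z$, be random variables, each with a symmetric law. Suppose there is $K\ge1$ such that

$$E\Big(\sum_nc_ns_n\Big)^2\le K\sum_nc_n^2,\qquad E(s_n-t)^+\le K\tau(t) \tag{7}$$

for all finitely supported real $(c_n)$, all $n$, and all $t\ge1$. Then, on an enlarged probability space, there is $e\in\mathcal W(\mu)$ of the form

$$e_n=\lambda(s_n+\eta_n)+z_n$$

with a constant $\lambda>0$ and the following properties.

1. The sequence $\eta$ is independent of the original space, and $E(\sum c_n\eta_n)^2\le5K\sum c_n^2$.
2. Let $\mathcal G$ be the $\sigma$-field generated by the original space and $\eta$. Given $\mathcal G$, the $z_n$ are independent and centered, and $E[z_n^2\mid\mathcal G]\le E[e_n^2\mid\mathcal G]$.
3. If $s$ is a shift-equivariant function of an i.i.d. sequence, then so is $e$. In particular, $e$ is then stationary and ergodic.

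The last lemma carries out the strategy of Section II. The burst used here is a dyadic version of the kernel $1/n$ that underlies the standard form of Menshov's example [9].

*Lemma 5 (Random Bursts):* Let $A_j\subset(j-d_j,j]$ be sets of integers with $\sum w_j|A_j|^2=\infty$.

a) Some $e\in\mathcal W(\mu)$ violates (KC′) almost surely.

b) Suppose also that the $A_j$ are pairwise disjoint and that, for some $C$,

$$\sum_{j:\,2^{d_j}>2t}|A_j|^22^{-j}\le C\tau(t)\qquad\text{for all }t\ge1. \tag{8}$$

Then $e$ can be chosen stationary and ergodic.

*Proof:* Replace $A_j$ by the empty set whenever $|D_j|<2^{j+2}$. For these $j$ we had $w_j|A_j|^2\le4j^22^{-j}$, so the hypotheses are preserved. From now on, consider only levels $j$ with $A_j\ne\emptyset$.

*Step 1 (The signal):* Define sequences on $\mathbb Z$ by

$$\psi_i=2^{-i}\big(\mathbf 1_{[-2^i,0)}-\mathbf 1_{[0,2^i)}\big),\qquad b_j=\frac{2^j}{|A_j|}\sum_{i\in A_j}\psi_i.$$

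The burst $b_j$ is nonnegative on $[-2^j,0)$, with sum $2^j$ there. It is nonpositive on $[0,2^j)$, with sum $-2^j$ there, and it vanishes elsewhere. Moreover, $|b_j|\le2^{d_j-1}$.

Call $[u-2^j,u+2^j)$ the *window* of the pair $(j,u)$. Let $U_j$ be the set of $u$ for which this window lies in $D_j$, and put $p_j=|A_j|^24^{-j}\le j^24^{-j}$. Since $|U_j|\ge|D_j|/2$,

$$\nu_j:=p_j|U_j|\ge\tfrac12w_j|A_j|^2,\qquad\text{and so}\qquad\sum_j\nu_j=\infty. \tag{9}$$

The *sites* are the pairs $(j,u)$ with $u\in U_j$ in case a), and with $u\in\mathbb Z$ in case b). Mark each site independently with probability $p_j$, and give it an independent fair sign $\sigma_{j,u}$. A marked site $(j,u)$ *survives* if its window meets the window of no other marked site of level $j'\ge j$.

Surviving windows are disjoint, so we may define

$$s_n=\sum_{(j,u)\text{ surviving}}\sigma_{j,u}\,b_j(n-u).$$

Each $s_n$ is symmetric. In case b), $s$ is a shift-equivariant function of the marks and signs, which form an i.i.d. sequence indexed by $u$.

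*Step 2 (Verification of (7)):* Averaging over the signs first gives

$$E\Big(\sum_nc_ns_n\Big)^2\le\sum_{\text{sites }(j,u)}p_j\Big(\sum_nc_nb_j(n-u)\Big)^2. \tag{10}$$

For $0<|\omega|\le\pi$, put $v_i=2^{i-1}|\omega|$. The Fourier transform of $\psi_i$ satisfies

$$|\hat\psi_i(\omega)|=\frac{2^{1-i}\sin^2v_i}{|\sin(\omega/2)|}\le\pi\min\{v_i,1/v_i\}.$$

Hence $\sum_i|\hat\psi_i|\le4\pi$. Note also that $p_j|\hat b_j|^2=|\sum_{i\in A_j}\hat\psi_i|^2$.

In case a), level $j$ in (10) involves only the $c_n$ with $n\in D_j$. By Parseval's identity, it contributes at most $16\pi^2\sum_{n\in D_j}c_n^2$. In case b), disjointness of the $A_j$ gives $\sum_jp_j|\hat b_j|^2\le16\pi^2$, and Parseval's identity applies to the whole sum. In both cases, (10) is at most $16\pi^2\sum c_n^2$.

Next let $t\ge1$. A burst of level $j$ can exceed $t$ only if $2^{d_j}>2t$, which forces $d_j\ge2$. By symmetry of the signs, such a level contributes at most

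$$\tfrac12p_j\sum_n|b_j(n)|=|A_j|^22^{-j}$$

to $E(s_n-t)^+$. In case a), only the level with $n\in D_j$ contributes, and (4) bounds its contribution by $4\tau(t)$. In case b), the total is bounded by (8). Thus (7) holds for some $K$, and we let $e$ be the noise supplied by Lemma 4.

*Step 3 (Infinitely many bursts are effective):* Consider a marked site $(j,u)$ with $u\in U_j$, and put $I=[u-2^j,u)$. Call the site *spoiled* if one of the following occurs:

i) it does not survive;

ii) $|\sum_Ia_n\eta_n|>1/8$;

iii) it survives and $|\sum_Ia_nz_n|>\lambda/8$.

We claim that the expected number of spoiled sites of level $j$ is $o(\nu_j)$ as $j\to\infty$.

For i), a window of level $j$ meets at most $2^{j'+2}$ windows of level $j'\ge j$. The expected number is therefore at most $\nu_j\sum_{j'\ge j}4j'^22^{-j'}$.

For ii), we have $\sum_Ia_n^2\le2^{-j}$. Independence and Chebyshev's inequality give the bound $320K2^{-j}\nu_j$.

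For iii), let $\Omega_{j,n}\in\mathcal G$ be the event that $n$ lies in a surviving window of level $j$. These windows are disjoint, so Chebyshev's inequality conditional on $\mathcal G$ gives the bound

$$64\lambda^{-2}\sum_{n\in D_j}a_n^2\,E[e_n^2\mathbf 1_{\Omega_{j,n}}].$$

Now $P(\Omega_{j,n})\le2^{j+1}p_j\to0$, and all the $e_n^2$ have the same integrable law. So this bound is $o(w_j)$, and hence $o(\nu_j)$ by (9). The claim follows.

The number of marked sites with $j\le J$ and $u\in U_j$ is a sum of independent indicators with mean $\sum_{j\le J}\nu_j\to\infty$. Its ratio to this mean therefore tends to one in probability. By the claim, the corresponding ratio for spoiled sites tends to zero in probability. Thus the number of unspoiled sites with $j\le J$ tends to infinity in probability. Being monotone in $J$, it does so almost surely.

At an unspoiled site, $|\sum_Ia_ns_n|\ge2^{-j-1}2^j=1/2$ and $\sum_Ia_n\le1$. Consequently

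$$\Big|\sum_{n\in I}a_ne_n\Big|\ge\frac\lambda4\ge\frac\lambda8\sum_{n\in I}a_n+\frac\lambda8.$$

These intervals are disjoint, so (KC′) fails. □

*Proof of Theorem 1: Part a):* ($\Leftarrow$) Fix $\epsilon=2^{-c}$ and put $r_j=(c+3)d_j$. The sum $X=X_{i_0}+\dots+X_j$ in Lemma 2 has at most $r_j$ terms, so $EX^2\le r_j^22^j$. For a full block $B\subset D_j$,

$$P(S_B^*>3\epsilon2^j)\le P(X>\epsilon2^j)+\epsilon^{-1}\tau(4^{d_j}). \tag{11}$$

The right side is at most $(\epsilon^{-2}r_j^2+\epsilon^{-1}d_j^2)2^{-j}$. By (5), the sum over all full blocks is at most a constant times $\sum w_jd_j^2$, and Lemma 1 applies.

($\Rightarrow$) If $\sum w_jd_j^2=\infty$, apply Lemma 5a) with $A_j=(j-d_j,j]$.

*Part b):* ($\Leftarrow$) We sum the two terms of (11) more carefully. Put

$$\theta_j=\frac{\epsilon2^j}{2r_j},\qquad V_i=|e_1+\dots+e_{2^i}|.$$

If $X>\epsilon2^j$, then the terms $X_i$ exceeding $\theta_j$ add up to more than $\epsilon2^j/2$. By stationarity, $X_i$ is the maximum of $2^{j-i}$ variables distributed as $V_i$. Markov's inequality gives

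$$P(X>\epsilon2^j)\le\frac2\epsilon\sum_{i=i_0}^j2^{-i}E[V_i\mathbf 1_{\{V_i>\theta_j\}}].$$

By (5), $N_j\le8w_jr_j\theta_j/\epsilon$. Also, $w_jr_j\le g_i(r)$ for $i_0\le i\le j$. By (4), $\theta_{j+2}\ge2\theta_j$, so $\sum_j\theta_j\mathbf 1_{\{\theta_j<v\}}\le4v$ for every $v\ge0$. Since $EV_i^2=2^i$, we obtain

$$\begin{aligned}\sum_jN_jP(X>\epsilon2^j)&\le\frac{16}{\epsilon^2}\sum_{i\ge0}g_i(r)\,2^{-i}E\Big[V_i\sum_j\theta_j\mathbf 1_{\{\theta_j<V_i\}}\Big]\\&\le\frac{64}{\epsilon^2}\Lambda(r).\end{aligned}$$

This is finite by Lemma 3a).

For the second term of (11), let $g_1^*\ge g_2^*\ge\cdots$ be the nonincreasing rearrangement of the summable sequence $g_i(d)$. Fix a power of two $m$, and consider the levels with $d_j=m$. For each of them, at least $m$ of the $g_i(d)$ are at least $w_jm$, so $w_jm\le g_m^*$.

Over these levels, the numbers $2^j\tau(4^m)$ are each at most $m^2$ and belong to a geometric sequence of ratio two. Their sum is therefore at most $2m^2$. It follows that

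$$\sum_jw_j2^j\tau(4^{d_j})\le2\sum_{k\ge0}2^kg^*_{2^k}\le4\Lambda(d).$$

By (5), the second term of (11) is also summable over the full blocks, and Lemma 1 applies.

($\Rightarrow$) Suppose that R) holds and $\Lambda(d)=\infty$. Take the sets $A_j$ from Lemma 3b). By (4), the levels with $d_j=m\ge2$ contribute at most $8\tau(2^m)$ to the sum in (8).

As $m$ runs through the powers of two, each value $2^m$ is the square of the preceding one. By R), the terms $\tau(2^m)$ decrease geometrically after a fixed finite number of them. Those occurring in (8) are each at most $\tau(t)$. Thus (8) holds, and Lemma 5b) applies.

*Part c):* Suppose that $e_n\le L$ almost surely, where $L>0$. A lower bound is handled by changing signs. Fix $\delta=1/k$. From some index on, cut the integers into consecutive blocks $B$ with $\delta\le\sum_Ba_n\le2\delta$, and put $W_B=\sum_Ba_ne_n$. Since $\sum_BEW_B^2\le\sum a_n^2<\infty$, we have $W_B\to0$ almost surely.

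For $I\subset B$, applying the upper bound on $I$ and on $B\setminus I$ gives

$$W_B-2L\delta\le\sum_{n\in I}a_ne_n\le2L\delta.$$

Hence every sufficiently late interval $I$ satisfies

$$\Big|\sum_{n\in I}a_ne_n\Big|\le\Big(\delta^{-1}\sum_{n\in I}a_n+2\Big)\sup_{B\cap I\ne\emptyset}|W_B|+4L\delta.$$

Almost surely, for every $k$, the supremum tends to zero as $\min I\to\infty$. This proves (KC′).

Now suppose that the support is unbounded on both sides. Then $\tau>0$ everywhere, so $d_j\to\infty$. Using also $d_j\le j$, choose levels $j_k$, $k\ge1$, such that

$$d_{j_k}\ge2^k,\qquad j_{k+1}\ge2j_k,\qquad q_{k+1}\le q_k/2,\quad\text{where } q_k=d_{j_k}^22^{-j_k}.$$

Let the gains take the value $2^{-j_k}$ exactly $4^{j_k}/d_{j_k}^2$ times, for $k=1,2,\dots$ in turn. Then $\sum a_n=\sum1/q_k=\infty$, while $\sum a_n^2=\sum d_{j_k}^{-2}<\infty$.

Put $A_{j_k}=(j_k-d_{j_k}/2,\,j_k]$, and let the other $A_j$ be empty. These sets are disjoint, and $w_{j_k}|A_{j_k}|^2=1/4$. If $k$ is the first index occurring in (8), the sum there is at most $q_k/2$, which is at most $2\tau(t)$ by (4). Lemma 5b) completes the proof. □

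*Proof of Corollary 1:* For sufficiency, repeat the arguments for Parts a) and b) with $d_j$ replaced by the largest power of two not exceeding $j$. This sequence also satisfies $d_{j+2}\le2d_j$. Now $i_0=0$, so Lemma 2 reduces to (6) and the second term of (11) is absent. The remaining estimates use the bounds $EX_i^2\le2^j$ and $EV_i^2\le2^i$, which hold in $\mathbb H$.

For necessity, choose a symmetric $\mu$ with $\tau(t)$ proportional to $t^{-2}$ for large $t$. Then R) holds and $d_j$ is of order $j$. Multiply the resulting scalar noise by a unit vector. In both directions, Lemma 3a) allows $d_j$ to be replaced by $j$ in $\Lambda$, which gives the stated condition. □

## IV. CONCLUSIONS

For scalar white noise with a given marginal law, the calculation (3) gives a valid guarantee for all square-summable gains exactly when the law is bounded on one side. For every other law, an adversary can defeat the algorithm at some such gains by using intervals with random positions. We have determined the resulting restriction on nonincreasing gains, and, under R), the weaker restriction that applies to stationary noise.

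Several questions remain. An exact criterion for nonmonotone gains would presumably combine the tail constraint used here with the majorizing measures of [1] and [14]. We have not determined the exact stationary condition for laws that fail R). It would also be of interest to identify what replaces the lighter tail when a vector-valued marginal law is prescribed.

## APPENDIX

*Proof of Lemma 3: Part a):* For $v>0$, the set $\{i:g_i(r)>v\}$ is the union of the intervals $(j-r_j,j]$ with $w_jr_j>v$. The set $\{i:g_i(r')>Cv\}$ lies in the union of the intervals $(j-Cr_j,j]$ over the same $j$.

Suppose that the first union is finite, and let $(p,q]$ be one of its maximal intervals. If $(j-r_j,j]\subset(p,q]$, then $(j-Cr_j,j]\subset(q-C(q-p),q]$. Therefore

$$|\{i:g_i(r')>Cv\}|\le C\,|\{i:g_i(r)>v\}|.$$

This is trivial if the first union is infinite. Integration over $v$ proves a), for arbitrary nonnegative weights $w_j$.

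*Part b):* Fix an integer $l\ge0$. It suffices to find finitely many levels $j>2l$ and disjoint sets $A_j\subset(j-d_j,j]$, all lying above $l$, with $\sum w_j|A_j|^2\ge1$. We can then repeat the construction with $l$ equal to the largest level used.

For $j>2l$, put $r_j=\min\{d_j,j-l\}\ge d_j/2$ and $J_j=(j-r_j,j]$. Deleting finitely many levels changes $\Lambda(d)$ by a finite amount. By a) and monotone convergence, there is a finite set of levels $j>2l$ for which $\Lambda(r)$, computed from those levels alone, is at least $8$. We work with this set.

We use a selection of the Córdoba–Fefferman type [2]. Process the levels in nonincreasing order of $w_jr_j$. If at least half of $J_j$ is still unassigned, let $A_j$ be that unassigned part. Otherwise let $A_j$ be empty. In either case, at least half of $J_j$ is assigned after this step.

For $v>0$, let $Q_v$ be the union of the $A_j$ with $w_jr_j>v$. It contains at least half of each corresponding $J_j$. A minimal subfamily of these intervals with the same union covers each point at most twice. Hence their union has at most $4|Q_v|$ points. Integrating over $v$, and using $r_j\le2|A_j|$ when $A_j\ne\emptyset$, gives

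$$8\le4\sum_jw_jr_j|A_j|\le8\sum_jw_j|A_j|^2.$$ □

*Proof of Lemma 4:* We first cancel the correlations. By (7), the covariance matrix of $s$ and its diagonal part both lie between $0$ and $K\,\mathrm{Id}$ as operators on $\ell^2(\mathbb Z)$. Its off-diagonal part $\Gamma$ therefore has norm at most $K$.

Put $M=\Gamma/(2K)$, and define $R_{nn}=1$ and $R_{mn}=-\sin M_{mn}$ for $m\ne n$. Since $\|M\|\le1/2$, each row of $M$ has squared norm at most $1/4$. Thus

$$\sum_n|M_{mn}-\sin M_{mn}|\le\frac16\sum_n|M_{mn}|^3\le\frac1{48}.$$

The symmetric matrix $R-(\mathrm{Id}-M)$ consequently has norm at most $1/48$, so $R$ is bounded and positive definite.

Apply $R^{1/2}$ to a new i.i.d. standard Gaussian sequence, obtaining a Gaussian sequence $G_n$ with covariance $R$. Let $H=\sqrt{\pi K}$ and $\eta_n=H\operatorname{sgn}G_n$. The arcsine law states that the signs of two jointly Gaussian standard variables with correlation $\rho$ have covariance $(2/\pi)\arcsin\rho$. Hence $E\eta_m\eta_n=-\Gamma_{mn}$ for $m\ne n$.

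The covariance matrix of $\eta$ is thus $\pi K\,\mathrm{Id}-\Gamma$, which proves property 1. For any $\lambda>0$, the variables $y_n=\lambda(s_n+\eta_n)$ are symmetric and uncorrelated.

We next adjust the marginal law. Choose $t_0>0$ with $\tau(t_0)>0$. Take $\lambda$ so small that

$$2\lambda H\le\tau(t_0),\qquad\lambda K\le1,\qquad t/\lambda-H\ge\max\{t,1\}\ \text{ for all }t\ge t_0.$$

For $0\le t\le t_0$, we have $E(y_n-t)^+\le E|y_n|\le2\lambda H\le\tau(t)$. For $t\ge t_0$, (7) gives

$$E(y_n-t)^+\le\lambda E\big(s_n-(t/\lambda-H)\big)^+\le\lambda K\tau(t)\le\tau(t).$$

Thus $E(y_n-t)^+\le E(\xi-t)^+$ for $t\ge0$. The same inequality holds for $t<0$, by the symmetry of $y_n$ and the identity $E(Y-t)^+=|t|+E(-Y-|t|)^+$, valid for centered $Y$ and $t<0$.

We now use Strassen's theorem [16]: if integrable real variables $y$ and $\xi$ have equal means and $E(y-t)^+\le E(\xi-t)^+$ for every real $t$, then they can be coupled so that $E[\xi\mid y]=y$.

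Let $\zeta_n$ be new i.i.d. uniform variables. By this theorem, there are measurable maps $F_n$ such that $e_n=F_n(y_n,\zeta_n)$ has law $\mu$ and $E[e_n\mid\mathcal G]=y_n$. The $e_n$ are independent given $\mathcal G$, so $Ee_me_n=Ey_my_n=0$ for $m\ne n$. Hence $e\in\mathcal W(\mu)$, and $z_n=e_n-y_n$ has property 2.

Finally, under the hypothesis of property 3, both $R$ and $R^{1/2}$ commute with the shift. The $y_n$ have a common law, so one map $F$ serves for every $n$. The whole construction is then shift-equivariant. □
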